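# A RANDOMLY WEIGHTED $\ell_1$ METHOD FOR CONVEXLY CONSTRAINED $\ell_q$ PROGRAMMING AND A STABLE CARATHÉODORY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sparsity can be reached from a known feasible point of an $\ell_q$-regularized convex program, $0<q<1$. The point is normalized to lie in the unit simplex. Suppose that any $k+1$ of its nonzero coordinates can exchange mass $1+\eta$, where $0<\eta\le1$, without violating the constraints other than the sign constraints. We prove that one weighted $\ell_1$ problem with random weights then returns, with probability at least $0.98$, a feasible point with $\|x\|_q^q=O_q((k/\eta^2)^{1-q})$. Further convex programs give a feasible point with $O(k/\eta^2)$ nonzero entries. No such support bound holds for $\eta=0$. For every constraint set, the bounds match the worst-case performance of global minimization over the support of a variable reference point, up to constant factors and an arbitrarily small fixed change of tolerance. Consequences include a stable form of Carathéodory's theorem in every normed space, and bounds for sparse convex approximation and positive quadrature by entropy numbers. For the long-only $\ell_q$-regularized Markowitz model, we show that second-order local minimization with continuation is within a constant factor of global minimization for every covariance matrix, in the worst case over the returns.

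**Key words.** non-Lipschitz programming, sparse optimization, reweighted $\ell_1$ minimization, Carathéodory's theorem, entropy numbers

**AMS subject classifications.** 90C26, 90C25, 52A35, 41A46

## 1. Introduction.

This paper concerns the non-Lipschitz problem

$$\begin{aligned}&\min\quad f(x)+\lambda\|x\|_q^q\\&\text{s.t.}\quad x\in\mathcal G,\quad x_i\ge0,\ i\in\mathcal I,\end{aligned}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\mathcal G$ is closed and convex, $\mathcal I\subseteq\{1,\dots,n\}$, $\lambda>0$, and $0<q<1$. A feasible point $x^0\ne0$ is assumed to be known. The purpose of the regularizer is to trade a small increase in $f$ for a much sparser solution.

Chen, Guo, Lu, and Ye [5] developed an augmented Lagrangian method for non-Lipschitz programs with smooth, possibly nonconvex constraints. It also starts from a known feasible point, and its accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions under suitable qualifications. Their three portfolio models are instances of (1.1). KKT conditions, however, do not say whether the intended trade has been made well. On the simplex every vertex is a local minimizer, whatever its value of $f$, and Example 3.1 below has a fully dense local minimizer although a vertex is feasible. Global $\ell_q$ minimization is strongly NP-hard [12], and recovery theorems such as [10] need restricted isometry assumptions. We therefore ask what sparsity can be guaranteed for an arbitrary constraint set, and whether it can be attained without global optimization.

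Sharp answers are known for special constraints. Carathéodory's theorem treats linear equations, and Maurey's lemma [21] treats Euclidean tolerances. Reis and Rothvoss used discrepancy theory to obtain approximate Carathéodory bounds in other norms [22] and linear-size $\ell_1$ sparsifiers [23]. These arguments shrink the support in rounds and add up the errors, so they lose no more than a constant when the errors form a geometric series. For vector balancing in an arbitrary norm, the corresponding guarantee loses a logarithmic factor [7]. Sampling bounds based on combinatorial dimensions [18] depend on the ratio of the diameter to the tolerance. Friedland [11] obtains spectral sparsifiers from a global minimizer of a nonconvex function.

We show that one integer governs the answer for all convex constraints. It is the largest size of a *rigid* set of coordinates, meaning a set within which no large exchange of mass is feasible. The results are the following.

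- A single weighted $\ell_1$ problem reaches, with probability at least $0.98$, the $\ell_q$ value predicted by this integer (Theorem 3.1). The weights depend only on $x^0$ and independent exponential variables. The constants do not depend on the dimension or the constraints, and no constraint qualification is needed.
- Further convex programs give the corresponding bound on the number of nonzero entries (Theorem 3.2). The threshold in the hypothesis is exact (Example 3.2).
- The bounds are optimal for each constraint set, up to constants and a slight change of tolerance (Corollaries 3.1 and 3.2). The benchmark is a worst case over the reference point, in the spirit of hereditary discrepancy [2]. It is not the optimal value of an individual instance.
- In every normed space, convex combinations of $O(k)$ points approximate a convex hull to within a constant times its $k$th entropy number (Corollary 4.1). Entropy bounds with unrestricted coefficients were known in Hilbert spaces [26, 15], and with additional space-dependent factors in Banach spaces [14].
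- For the long-only Markowitz model, second-order local minimization with continuation attains the analogous benchmark deterministically, up to a factor depending only on $q$ (Theorem 4.2).

The main proof studies the KKT multiplier. It lies below the random weights everywhere and equals them on the support. When rigid sets are small, a multiplier cannot follow random weights in this way on many coordinates. To make this precise we combine the disambiguation argument of Alon, Hanneke, Holzman, and Moran [1] with the double sampling used for $\varepsilon$-nets [13]. Random linear objectives were used for partial colorings by Eldan and Singh [8], and random $\ell_1$ weights for variable selection in [17]. Our absolute constants are large, and all convex subproblems are assumed to be solved exactly.

Section 2 introduces rigid sets and their effect on multipliers. Section 3 presents the method and its analysis. Section 4 contains the applications.

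**1.1. Notation and terminology.** Let $e$ be the all-ones vector, $e_i$ the $i$th unit vector, and $\Delta:=\{x\in\mathbb R^n_+\mid e^Tx=1\}$. We write $\|x\|_q^q:=\sum_i|x_i|^q$. For $q=0$ this means the number $\|x\|_0$ of nonzero entries. By Hölder's inequality, $N$ nonnegative entries with sum $s$ contribute at most $N^{1-q}s^q$ to $\|x\|_q^q$. For $x\in\Delta$, let $T_x(r)$ be the sum of all but the $\lfloor r\rfloor$ largest entries. The symbols $C,C_1,C_2$ denote absolute constants at least $1$, and $C$ may change between occurrences.

## 2. Rigid sets and multipliers.

We seek points with the same signs and the same $\ell_1$ norm as $x^0$. After fixing the zero coordinates of $x^0$ at zero, changing signs, and rescaling, we may assume

$$x^0\in\Delta,\qquad x^0_i>0\ \text{ for all } i.$$

Given an acceptable loss $\varepsilon\ge0$, put

$$K:=\{h\mid e^Th=0,\ x^0+h\in\mathcal G,\ f(x^0+h)\le f(x^0)+\varepsilon\}.\tag{2.1}$$

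Every nonnegative point of $x^0+K$ is feasible for (1.1) and increases $f$ by at most $\varepsilon$. Note that the sign constraints are not part of $K$.

We use only that $K$ is a closed convex subset of $e^\perp$ containing $0$, and call any such set a *tolerance set*. It need not be symmetric or bounded. The results thus also apply to a nonconvex problem through any closed convex inner approximation containing $x^0$.

**Definition 2.1.** *Let $\tau>0$. A set $S$ of indices is $\tau$-rigid for $K$ if every $h\in K$ supported in $S$ satisfies $\|h\|_1<2\tau$. The largest cardinality of a $\tau$-rigid set is denoted by $\kappa_\tau(K)$.*

A vector $h\in e^\perp$ moves mass $\|h\|_1/2$ from some coordinates to others. In portfolio terms, $\kappa_\tau(K)\le k$ says that any $k+1$ assets admit an acceptable self-financing long–short trade of $\tau$ times the total wealth. Singletons are rigid, so $\kappa_\tau(K)\ge1$. If $K=e^\perp\cap\ker A$, then $\kappa_\tau(K)$ is the rank of $A$ with the row $e^T$ appended, which is Carathéodory's bound.

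The next quantity is the best guarantee that global minimization can give for all reference points.

**Definition 2.2.** *For $0\le q<1$, let*

$$V_q(K):=\sup_{u\in\Delta}\ \min\{\|y\|_q^q\mid y\in\Delta\cap(u+K),\ \operatorname{supp}y\subseteq\operatorname{supp}u\}.$$

**Proposition 2.1.** *If $0<\tau<1$ and $0\le q<1$, then $V_q(K)\ge(1-\tau)\kappa_\tau(K)^{1-q}$.*

*Proof.* Let $u$ be uniform on a set $S$ of $N$ indices. Every $y\in\Delta$ supported in $S$ satisfies

$$\|y\|_q^q\ge N^{1-q}\sum_{i\in S}\min\{y_i,1/N\}=N^{1-q}\left(1-\tfrac12\|y-u\|_1\right).\tag{2.2}$$

If $S$ is a largest $\tau$-rigid set and $y-u\in K$, the last factor exceeds $1-\tau$. □

For the upper bounds we need the following form of the KKT conditions.

**Lemma 2.1.** *Let $K$ be a tolerance set, let $u$ have positive entries, and let $s>0$ and $w\ge0$. The problem $\min\{w^Ty\mid y\in u+sK,\ y\ge0\}$ has a solution. For every solution $y$ there is a vector $z$ such that*

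$$z\le w,\qquad z_i=w_i\ \ (i\in\operatorname{supp}y),\qquad -s\,z^Th\le z^Tu-w^Ty\ \ (h\in K).\tag{2.3}$$

*Proof.* The feasible set is compact and contains $u$. Since $u+sK$ meets the interior of $\mathbb R^n_+$, the normal cone of the intersection is the sum of the two normal cones [24, Corollary 23.8.1]. Hence $w=z+v$, where $v\ge0$, $v^Ty=0$, and $z^T(u+sh-y)\ge0$ for all $h\in K$. As $z^Ty=w^Ty$, this gives (2.3). □

A family $H\subseteq\{0,1,*\}^N$ *shatters* a set $S$ of positions if every element of $\{0,1\}^S$ is the restriction of a member of $H$. A binary vector *completes* $g\in H$ if it agrees with $g$ wherever $g_i\ne*$. The next lemma is the argument of [1], with the counting arranged to depend on $N/k$.

**Lemma 2.2.** *Let $k\ge1$, $L\ge1$, and $N\le Lk$. If $H$ shatters no set of $k+1$ positions, then some family of at most $\exp(2k\ln^2(\mathrm eL))$ binary vectors contains a completion of every member of $H$.*

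*Proof.* For $V\subseteq H$, let $\sigma(V)$ count the sets shattered by $V$. The empty set is counted when $V\ne\emptyset$. Given a position $i$, let $V_b:=\{g\in V\mid g_i=b\}$. A set shattered by $V_0$ or $V_1$ omits $i$. If both shatter $S$, then $V$ shatters $S$ and $S\cup\{i\}$. Therefore $\sigma(V)\ge\sigma(V_0)+\sigma(V_1)$.

To complete $g\in H$, start with $V=H$ and visit the positions in order. At position $i$, choose $b\in\{0,1\}$ maximizing $\sigma(V_b)$, with $b=0$ in a tie. If $g_i=1-b$, write $1-b$, call $i$ an error, and replace $V$ by $V_{1-b}$. Otherwise write $b$ and keep $V$. The vector $g$ stays in $V$, and each error at least halves $\sigma(V)$. So there are at most $\log_2\sigma(H)$ errors. The set of errors determines the completion.

For every real $d\ge0$,

$$\sum_{i\le d}\binom Ni\le L^d(1+1/L)^N\le L^d\mathrm e^k.$$

Taking $d=k$ gives $\sigma(H)\le(\mathrm eL)^k$. Taking $d=k\log_2(\mathrm eL)$ then bounds the number of completions by $\exp(k+k\ln L\log_2(\mathrm eL))\le\exp(2k\ln^2(\mathrm eL))$. □

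Normalized multipliers belong to the set

$$Z(K):=\{z\mid -z^Th\le1\ \text{ for all }h\in K\}.$$

**Proposition 2.2.** *Let $0<\eta\le1$, $\kappa_{1+\eta}(K)\le k$, $\gamma:=1-\eta/3$, and $a\in\mathbb R$. Take a list of at most $Lk$ indices, with $L\ge1$ and repetitions allowed, and mark each position independently with probability $p$. The probability that some $z\in Z(K)$ is at most $a$ at all marked positions, and at least $a+\gamma$ at $r$ or more positions, is at most*

$$\exp\left(2k\ln^2(\mathrm eL)-pr\right).$$

*Proof.* Give each $z\in Z(K)$ the pattern that is $0$ where $z_i\le a$, is $1$ where $z_i\ge a+\gamma$, and is $*$ elsewhere. Suppose that these patterns shatter $k+1$ positions. The corresponding indices are distinct, so they support some $h\in K$ with $\|h\|_1\ge2(1+\eta)$. Choose $z$ whose pattern on these indices is $1$ where $h_i<0$ and $0$ otherwise. Then

$$-z^Th=-(z-ae)^Th\ge\gamma(1+\eta)>1,$$

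a contradiction. Thus Lemma 2.2 applies.

If the event in question occurs, one of the completions has at least $r$ ones, none of them marked. For a fixed completion this has probability at most $(1-p)^r\le\mathrm e^{-pr}$. A union bound finishes the proof. □

## 3. A randomly weighted $\ell_1$ method for problem (1.1).

Throughout this section, $K$ is a tolerance set and $x^0\in\Delta$ has positive entries.

**Algorithm 3.1.**

(1) Draw independent exponential random variables $\xi_1,\dots,\xi_n$ of mean one.

(2) Return any solution of

$$\min\ \sum_{i=1}^n\left(\xi_i/x^0_i\right)^{1/2}x_i\qquad\text{s.t.}\quad x\in x^0+K,\quad x\ge0.\tag{3.1}$$

*Remark.* The weights are proportional to the gradient of $\|\cdot\|_{1/2}^{1/2}$ at the point with entries $x_i^0/\xi_i$. Hence (3.1) is one step of reweighted $\ell_1$ minimization [3, 10], linearized at a random perturbation of the known feasible point. It uses neither $q$ nor $\kappa_\tau(K)$. It is a linear program when $K$ is a polyhedron.

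**Theorem 3.1.** *Let $0<\eta\le1$, and let $k\ge\kappa_{1+\eta}(K)$ be an integer. With probability at least $1-\mathrm e^{-4k}$, every solution $x$ of* (3.1) *has the following properties:*

(i) *$T_x\big(C_1k(\eta^{-2}+l^3)\big)\le2^{-l}$ for all integers $l\ge0$.*

(ii) *$\|x\|_q^q\le Cq^{-4}(k/\eta^2)^{1-q}$ for all $q\in(0,1)$.*

*In particular, if $K$ is given by* (2.1), *then $x$ is feasible for* (1.1) *and its objective value is at most $f(x^0)+\varepsilon+C\lambda q^{-4}(k/\eta^2)^{1-q}$.*

*Proof.* Consider a Poisson process of rate $k$ on $(0,\infty)$. Label its arrivals independently, using label $i$ with probability $x_i^0$. Let $t_i$ be the time of the first arrival with label $i$. The variables $kx_i^0t_i$ are independent and exponential of mean one, so we may take them as the $\xi_i$. Multiplying the objective of (3.1) by a constant, we may use the weights

$$w_i:=\beta\sqrt{t_i},\qquad\beta:=\eta/5000.$$

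Let $\gamma:=1-\eta/3$. For $j\ge0$, let $P_j$ be the list of labels that arrive by time $4^j$, and set

$$a_j:=\beta2^j,\qquad r_j:=900k(j+1)^2,\qquad\mu_j:=120(j+1)^24^{-j}.$$

Any vector $z\le w$ is at most $a_j$ on $P_j$.

*Step 1: two families of events.* Call $z$ *$j$-low* if $z\in Z(K)$ and $z\le a_j$ on $P_j$. Put $U_j(z):=\{i\mid z_i\ge a_j+\gamma\}$. Define the following events.

- $E_j$: the list $P_{j+2}$ has at most $3\cdot4^{j+2}k$ terms, and for every $j$-low $z$, fewer than $r_j$ of them lie in $U_j(z)$.
- $E_j'$: every $j$-low $z$ satisfies $\sum_{i\in U_j(z)}x_i^0<\mu_j$.

A Poisson variable of mean $m$ exceeds $3m$ with probability at most $\mathrm e^{-m}$. Condition on the list $P_{j+2}$, taken in random order. Its terms belong to $P_j$ independently with probability $1/16$. Apply Proposition 2.2 with $L=3\cdot4^{j+2}$, for which $\ln(\mathrm eL)\le5(j+1)$. We obtain

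$$\mathbb P(E_j^c)\le\exp(-4^{j+2}k)+\exp\left(50k(j+1)^2-r_j/16\right)\le2\mathrm e^{-6k(j+1)}.$$

The event $E_j'$ depends only on $P_j$. If it fails, choose a violating $z$ as a function of $P_j$. Given $P_j$, the number of arrivals in $(4^j,4^{j+2}]$ with label in $U_j(z)$ is Poisson with mean at least $15\cdot4^jk\mu_j=2r_j$. By Chebyshev's inequality, this number is at least $r_j$ with probability at least $1/2$, and then $E_j$ fails. Hence $\mathbb P((E_j')^c)\le2\,\mathbb P(E_j^c)$.

All the events $E_j$ and $E_j'$ therefore hold, except with probability at most

$$\sum_{j\ge0}6\mathrm e^{-6k(j+1)}\le\mathrm e^{-4k}.$$

Assume from now on that they hold.

*Step 2: a bound for all normalized multipliers.* Let $z\in Z(K)$ and $z\le w$. Then $z$ is $j$-low for every $j$. Each coordinate satisfies

$$z_i\le\gamma+\beta+\sum_{j\ge0}\beta2^j\,\mathbf 1\{i\in U_j(z)\}.$$

Using the events $E_j'$ and $\sum_{j\ge0}(j+1)^22^{-j}=12$, we get

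$$z^Tx^0\le\gamma+\beta+\beta\sum_{j\ge0}2^j\mu_j=\gamma+1441\beta<1.\tag{3.2}$$

*Step 3: the multiplier of* (3.1). Let $x$ solve (3.1), and take $z$ from Lemma 2.1 with $u=x^0$ and $s=1$. Suppose that $z^Tx^0\ge1$. Then $z':=z/(z^Tx^0)$ belongs to $Z(K)$ by (2.3), and $z'\le w$ because $w\ge0$. Since $(z')^Tx^0=1$, this contradicts (3.2). Thus $z^Tx^0<1$. Applying (2.3) to all $h\in K$, and in particular to $h=0$, yields

$$z\in Z(K),\qquad w^Tx<1.\tag{3.3}$$

*Step 4: counting the support.* Let $J$ be the least integer with $\beta2^{J-1}\ge1$. Then $J\ge2$ and $2^J<4/\beta$. By $E_{J-2}$, at most $3\cdot4^Jk$ indices have $t_i\le4^J$.

Now let $j\ge J$, and let $i\in\operatorname{supp}x$ satisfy $4^j<t_i\le4^{j+1}$. Then $i$ occurs in $P_{j+1}$, and

$$z_i=w_i>\beta2^j\ge a_{j-1}+\gamma.$$

The vector $z$ is $(j-1)$-low, so $E_{j-1}$ shows that there are fewer than $900kj^2$ such indices. The number of support indices with $t_i\le4^{J+l}$ is therefore at most

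$$3\cdot4^Jk+900k(J+l)^3\le C_1k(\eta^{-2}+l^3)=:N_l.$$

Every other support index has $w_i>\beta2^{J+l}\ge2^l$. By (3.3), their total mass is at most $2^{-l}$. This proves (i).

For (ii), sort the entries in decreasing order. Let group $0$ consist of the ranks at most $N_0$, and group $l\ge1$ of the ranks in $(N_{l-1},N_l]$. Group $l$ has at most $N_l$ entries and mass at most $2^{1-l}$. Hence

$$\|x\|_q^q\le\sum_{l\ge0}N_l^{1-q}2^{(1-l)q}\le2C_1(k/\eta^2)^{1-q}\sum_{l\ge0}(1+l^3)2^{-lq}.$$

The last sum is at most $Cq^{-4}$. □

The theorem has a consequence that needs no hypothesis on the tolerance set.

**Corollary 3.1.** *Fix $\theta\in(0,1)$. With probability at least $0.98$, the output of Algorithm* 3.1 *satisfies*

$$\|x\|_q^q\le Cq^{-4}(1-\theta)^{-3}\,V_q(\theta K)\qquad\text{for all }q\in(0,1).$$

*Proof.* Let $\eta:=(1-\theta)/(1+\theta)$. Then $k:=\kappa_{1+\eta}(K)$ equals $\kappa_{1-\eta}(\theta K)$. Proposition 2.1 gives $k^{1-q}\le V_q(\theta K)/\eta$. Apply Theorem 3.1(ii) and $\eta\ge(1-\theta)/2$. □

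The random perturbation cannot simply be omitted.

**Example 3.1.** Let $x_1^0>\dots>x_n^0\ge1/(2n)$, and let $K$ be the convex cone generated by $e_{i+1}-e_i$, $1\le i<n$. Then $\kappa_2(K)=1$, and $e_n$ is feasible. The gradient of $\|\cdot\|_q^q$ at $x^0$ has strictly increasing entries, so its inner product with every nonzero $h\in K$ is positive. Thus $x^0$ is a strict local minimizer of $\|\cdot\|_q^q$ on the feasible set, and ordinary reweighted $\ell_1$ minimization never leaves it. Its value is at least $n^{1-q}/2$. With probability at least $0.98$, Algorithm 3.1 returns a value at most $Cq^{-4}$.

**3.1. Removing the small entries.** The solution of (3.1) may have a long tail of small entries, and deleting them may destroy feasibility. We remove them by solving problems of the same kind with weights in $\{0,1\}$. For an index set $S$, let $K_S:=\{h\in K\mid\operatorname{supp}h\subseteq S\}$.

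**Algorithm 3.2.** Let $0<\eta\le1$ and an integer $k\ge\kappa_{1+\eta}(K)$ be given. Set $M=4000k$ and $B=0$.

(1) Compute $x$ by Algorithm 3.1 with $(1-\eta/4)K$ in place of $K$.

(2) If $\|x\|_0<M$, stop. Otherwise, let $S$ index the $M$ smallest positive entries of $x$. Let $u$ equal $x$ on $S$ and zero elsewhere, and put $s=e^Tu$. If $B+s>\eta/4$, stop.

(3) Draw $\chi$ uniformly from $\{0,1\}^S$, and find a solution $y$ of

$$\min\ \sum_{i\in S}\chi_iy_i\qquad\text{s.t.}\quad y\in u+sK_S,\quad y\ge0.$$

Repeat until $\|y\|_0\le3M/4$.

(4) Set $x\leftarrow x-u+y$ and $B\leftarrow B+s$, and go to step (2).

**Lemma 3.1.** *Each trial in step* (3) *succeeds with probability at least $1/2$.*

*Proof.* Work in $\mathbb R^S$, where $\kappa_{1+\eta}(K_S)\le k$. Lemma 2.1 gives $z\le\chi$, with equality on $\operatorname{supp}y$, such that $-s\,z^Th\le z^Tu\le s$ for $h\in K_S$. Hence $z\in Z(K_S)$.

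Mark the indices with $\chi_i=0$. Then $z\le0$ at the marked indices, and $z=1$ at the unmarked indices of $\operatorname{supp}y$. Apply Proposition 2.2 with $a=0$, $p=1/2$, $L=4000$, and $r=M/8$. Except with probability $\exp(173k-250k)$, the support contains fewer than $M/8$ unmarked indices. By Hoeffding's inequality, at most $5M/8$ indices are marked, except with probability $\exp(-M/32)$. The two failure probabilities add up to less than $1/2$. □

**Theorem 3.2.** *Let $0<\eta\le1$ and $k\ge\kappa_{1+\eta}(K)$. Algorithm* 3.2 *solves at most $1+n/k$ convex programs in expectation and returns a point $x\in\Delta\cap(x^0+K)$. With probability at least $1-\mathrm e^{-4k}$,*

$$\|x\|_0\le Ck/\eta^2.$$

*Proof.* Each execution of step (4) removes at least $M/4$ nonzero entries. Together with Lemma 3.1, this bounds the expected number of programs. All iterates lie in $\Delta$. Since $K$ is convex and contains $0$, they also satisfy

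$$x-x^0\in(1-\eta/4+B)K\subseteq K.$$

Let $\bar x$ be the point found in step (1). Because $(1-\eta/4)(1+\eta)\ge1+\eta/2$, Theorem 3.1 applies with $\eta/2$ in place of $\eta$. With the stated probability,

$$T_{\bar x}(N_l)\le2^{-l}\ \text{ for all } l\ge0,\qquad\text{where now } N_l:=C_1k(4\eta^{-2}+l^3).\tag{3.4}$$

An update of an iterate with $N$ nonzero entries keeps its $N-M$ largest entries and its total mass. It therefore does not increase $T_x(r)$ for $r\le N-M$. Since $N$ decreases, induction shows that the mass in step (2) satisfies

$$s=T_x(N-M)\le T_{\bar x}(N-M).$$

Fix an integer $L\ge0$. Number the iterates having more than $N_L+M$ nonzero entries by $p=0,1,\dots$, starting from the last one. Iterate $p$ has $N-M\ge N_L+pk$. We may thus use (3.4) with

$$l=\left\lfloor(L^3+p/C_1)^{1/3}\right\rfloor\ge L/2+(p/C_1)^{1/3}/2-1.$$

The masses $s$ of all these iterates add up to at most

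$$2^{1-L/2}\sum_{p\ge0}2^{-(p/C_1)^{1/3}/2}\le C_22^{-L/2}.$$

For $L:=\lceil2\log_2(4C_2/\eta)\rceil$ this is at most $\eta/4$, so the algorithm stops at none of these iterates. Its output has at most $N_L+M\le Ck/\eta^2$ nonzero entries. □

**Corollary 3.2.** *For every tolerance set $K$, every $q\in[0,1)$, and every $\eta\in(0,1)$,*

$$\eta\,\kappa_{1-\eta}(K)^{1-q}\le V_q(K)\le\left(C\eta^{-2}\kappa_{1+\eta}(K)\right)^{1-q}.$$

*Proof.* The first inequality is Proposition 2.1. For the second, apply Theorem 3.2 to each $u\in\Delta$ on its support, and then use Hölder's inequality. □

The exchange size $1+\eta$ in Theorem 3.2 cannot be replaced by $1$.

**Example 3.2.** Given a tournament on $n$ vertices, let $x^0=e/n$, and let $K$ be the convex hull of $0$ and the vectors $e_j-e_i$ for which $j$ beats $i$. Then $\kappa_1(K)=1$.

Let $x\in\Delta\cap(x^0+K)$ have support $S$. Let $U$ consist of the vertices outside $S$ that no member of $S$ beats. Define $\varphi$ to be $0$ on $S$, $2$ on $U$, and $1$ elsewhere. Then $-\varphi^Th\le1$ on $K$, so

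$$\frac{n-|S|+|U|}{n}=\varphi^T(x^0-x)\le1.$$

Thus $S\cup U$ is a dominating set with at most $2|S|$ vertices. There are tournaments whose dominating sets all have size at least a constant times $\log n$ [9]. For these, $\|x\|_0$ is unbounded although $\kappa_1(K)=1$.

## 4. Applications.

For a nonempty subset $D$ of a real vector space with a seminorm, define

$$b_k(D):=\sup_{a_0,\dots,a_k\in D}\ \min\left\{\Big\|\sum_{i=0}^kh_ia_i\Big\|\ \middle|\ e^Th=0,\ \|h\|_1=2\right\},\qquad k\ge1.$$

Any $k+1$ points of $D$ can thus be split into two groups whose convex hulls are within distance $b_k(D)$. In $\mathbb R^d$, Radon's theorem says that $b_{d+1}(D)=0$.

**4.1. Sparse approximation and quadrature.** Exact affine dependence among every $k+1$ points gives exact sparse representations, by Carathéodory's argument. The next theorem shows that approximate dependence gives approximate representations with almost the same error.

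**Theorem 4.1.** *Let $0<\eta\le1$ and $b_k(D)<\infty$. Every convex combination of points of $D$ is within distance $(1+\eta)b_k(D)$ of a convex combination of at most $Ck/\eta^2$ of the same points.*

*Proof.* Write the given point as $\sum_ix_i^0a_i$ with positive weights. The tolerance set

$$K:=\Big\{h\in e^\perp\ \Big|\ \Big\|\sum_ih_ia_i\Big\|\le(1+\eta)b_k(D)\Big\}$$

has $\kappa_{1+\eta}(K)\le k$. Apply Theorem 3.2. □

No factor smaller than $1$ is possible with a number of points depending only on $k$. Indeed, the unit vectors of $\ell_1^n$ have $b_k=2$ for $k<n$, while their barycenter is at distance at least $2(1-s/n)$ from every $s$-term convex combination.

Let $\varepsilon_k(A)$ be the $k$th entropy number of $A$, that is, the infimum of the radii for which $2^k$ balls cover $A$.

**Corollary 4.1.** *The following statements hold for every $k\ge1$.*

(i) *Let $D$ be a bounded subset of a real normed space. Every point of $\operatorname{conv}D$ is within $32\,\varepsilon_k(\operatorname{conv}D)$ of a convex combination of at most $Ck$ points of $D$.*

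(ii) *Let $\Omega$ be a compact metric space, and let $H\subseteq C(\Omega)$ be compact, convex, and symmetric. For every Borel probability measure $\mu$ on $\Omega$, there are at most $Ck$ nodes $\omega_i$ and positive weights $p_i$ with sum one such that*

$$\sup_{g\in H}\Big|\int g\,d\mu-\sum_ip_ig(\omega_i)\Big|\le8\,\varepsilon_k(H),$$

*where the entropy number is taken in the uniform norm.*

*Proof.* (i) Fix $k+1$ points for which the minimum in the definition of $b_k(D)$ is $b>0$. Let $\Sigma$ be the $k$-dimensional simplex of their convex coefficients. Note that $\Sigma-\Sigma=\{h\in e^\perp\mid\|h\|_1\le2\}$.

A cover of $\operatorname{conv}D$ by $2^k$ balls of radius $\delta$ pulls back to a cover of $\Sigma$ by sets of $\ell_1$ diameter at most $4\delta/b$. Each lies in a translate of $(2\delta/b)(\Sigma-\Sigma)$. The Rogers–Shephard inequality [25] gives $\operatorname{vol}(\Sigma-\Sigma)\le4^k\operatorname{vol}\Sigma$. Comparing volumes, we obtain $1\le(16\delta/b)^k$. Hence $b_k(D)\le16\,\varepsilon_k(\operatorname{conv}D)$, and Theorem 4.1 with $\eta=1$ proves (i).

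(ii) Give signed measures the seminorm $\sup_{g\in H}|\int g\,d\nu|$, and let $D$ be the set of point masses. Fix $k+1$ nodes with minimum $b>0$ as above. Let $E$ be the $k$-dimensional quotient of $\ell_\infty^{k+1}$ by the constants. Its dual is $e^\perp$ with the $\ell_1$ norm.

Evaluation at the nodes maps $C(\Omega)$ into $E$ with norm at most one. The image of $H$ is compact and convex, and its support function is at least $(b/2)\|h\|_1$. It therefore contains the ball of radius $b/2$. Comparing volumes gives $b/2\le2\varepsilon_k(H)$. Thus $b_k(D)\le4\varepsilon_k(H)$, and Theorem 4.1 proves the claim for finitely supported $\mu$.

A general $\mu$ is a weak limit of finitely supported probability measures, and the integrals converge uniformly on the compact set $H$. Passing to a subsequence along which the nodes and weights converge, and dropping zero weights, completes the proof. □

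Statement (ii) is a counterpart for entropy numbers of Novak's bound of quadrature errors by Kolmogorov widths [20]. For recent constructions of positive quadrature rules, see [19].

**4.2. Sparse portfolio selection.** The long-only model considered in [4, 5] is

$$\min_{x\in\Delta}\ f_r(x)+\lambda\|x\|_q^q,\qquad f_r(x):=\tfrac12x^TQx-r^Tx,\tag{4.1}$$

where $Q$ is positive semidefinite and the risk parameter has been absorbed into $r$. For this model no randomization is needed. Define

$$\mathcal E_r(x):=f_r(x)-\min_\Delta f_r+\lambda\|x\|_q^q,\qquad W:=\sup_{r\in\mathbb R^n}\min_{x\in\Delta}\mathcal E_r(x).$$

Thus $W$ is the best bound on $\mathcal E_r$ that global solution of (4.1) guarantees for the given $Q$, $\lambda$, and $q$.

Every local minimizer $x$ of (4.1) with regularization parameter $\nu$ satisfies the second-order condition

$$h^TQh\ge\nu q(1-q)\sum_{i\in\operatorname{supp}x}x_i^{q-2}h_i^2\quad\text{for all }h\in e^\perp\text{ supported in }\operatorname{supp}x.\tag{4.2}$$

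Conditions of this kind were used to bound entries and supports in [6, 4, 16]. We combine (4.2) with continuation to control the objective value as well.

**Algorithm 4.1.** Let $J=\lceil\log_2n\rceil$ and $\lambda_j=2^{j-J}\lambda$. Let $y^{-1}$ minimize $f_r$ over $\Delta$. For $j=0,\dots,J$, find any $y^j\in\Delta$ that satisfies (4.2) with $\nu=\lambda_j$ and at which $f_r+\lambda_j\|\cdot\|_q^q$ is no larger than at $y^{j-1}$. Return $y^J$.

**Theorem 4.2.** *Let $D$ be the set of columns of $Q^{1/2}$, and let $k$ be the least positive integer with $b_k(D)^2\le\lambda k^{1-q}$. Then $W\ge\lambda k^{1-q}/16$. For every $r$, every output of Algorithm* 4.1 *satisfies*

$$\|y^J\|_0\le\frac{k}{q(1-q)},\qquad\mathcal E_r(y^J)\le\frac{4\lambda k^{1-q}}{\sqrt{q(1-q)}}\le\frac{64\,W}{\sqrt{q(1-q)}}.$$

*Proof.* The integer $k$ exists because $b_n(D)=0$. Put $c:=2q(1-q)\le1/2$. We first claim that (4.2) with $0<\nu\le\lambda$ implies

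$$N:=\|x\|_0\le2k\left(\frac{\lambda}{c\nu}\right)^{1/(2-q)}.\tag{4.3}$$

We may assume $N>k$. The $k+1$ smallest positive entries are each at most $1/(N-k)$. Their indices support some $h\in e^\perp$ with $\|h\|_1=2$ and $h^TQh\le\lambda k^{1-q}$. Since $\|h\|_2^2\ge2/k$, condition (4.2) gives $c\nu(N-k)^{2-q}\le\lambda k^{2-q}$. This proves (4.3). Taking $\nu=\lambda$ gives the asserted support bound.

Let $g_j:=f_r(y^j)-\min_\Delta f_r+\lambda_j\|y^j\|_q^q$. Then $g_0\le\lambda_0n^{1-q}\le\lambda$. By the descent requirement, (4.3), and $(1-q)/(2-q)\le1/2$,

$$g_{j+1}-g_j\le\lambda_j\|y^j\|_q^q\le2k^{1-q}(\lambda\lambda_j/c)^{1/2}.$$

Summing over $j<J$ yields

$$\mathcal E_r(y^J)=g_J\le\lambda+\frac{2\lambda k^{1-q}}{(\sqrt2-1)\sqrt c}\le\frac{4\lambda k^{1-q}}{\sqrt{q(1-q)}}.$$

It remains to bound $W$ from below. If $k=1$, use $\|x\|_q^q\ge1$ on $\Delta$. Otherwise $b_{k-1}(D)^2>\lambda k^{1-q}/2$. Let $S$ be a set of $k$ indices attaining $b_{k-1}(D)$, and let $u$ be uniform on $S$. For $R>0$, take $r=Qu-R\sum_{i\notin S}e_i$. Then $u$ minimizes $f_r$ over $\Delta$, and

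$$\mathcal E_r(x)=\tfrac12(x-u)^TQ(x-u)+R\sum_{i\notin S}x_i+\lambda\|x\|_q^q.$$

As $R\to\infty$, minimizers of this expression accumulate at a point $x$ supported in $S$, and

$$W\ge\tfrac12(x-u)^TQ(x-u)+\lambda\|x\|_q^q.$$

If $\|x-u\|_1\ge1$, the first term is at least $b_{k-1}(D)^2/8\ge\lambda k^{1-q}/16$. Otherwise the second term is at least $\lambda k^{1-q}/2$ by (2.2). □

The bound on $\mathcal E_r$ does not hold for arbitrary local minimizers. For $Q=I$, $r=0$, and $n\ge2$, each vertex is a local minimizer of (4.1) with $\mathcal E_r\ge1/4$, whereas $W\le\lambda n^{1-q}\to0$ as $\lambda\to0$.
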